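# Algebraic Dimension and the Empirical Wasserstein Distance to Measures with Prescribed Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the squared 2-Wasserstein distance $R_n$ from an empirical measure in $\mathbb R^d$ to the set of measures whose projections agree with those of the sampling law along every direction in a set $\Theta$. The set $\Theta$ is arbitrary and may be infinite. The law is assumed to satisfy a Poincaré inequality and to have a positive density, with growth bounds on the derivatives of its logarithm. We show that the rate is governed by the dimension $k$ of the smallest real algebraic cone containing $\Theta$. With derivatives of all orders, $\mathbb E R_n=n^{-2/\max(k,2)+o(1)}$. For $k\ge3$, six derivatives give the order $n^{-2/k}$ up to logarithms. The upper bound holds for every $n$, with a constant polynomial in $d$ and in the smoothness parameter. In particular, a bound on the first derivative is enough to correct all $k$-variable marginals exactly and simultaneously, at small cost, with a sample size polynomial in $d$ for fixed $k$.

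## 1 Introduction

We ask how far a sample must be moved so that it reproduces exactly a chosen family of projections of its law. Let $P_n$ be the empirical measure of i.i.d. observations $X_1,\dots,X_n$ from $P_*$ on $\mathbb R^d$. For a nonempty set $\Theta$ of unit vectors, consider the hypothesis class $\mathcal B=\{\phi(\theta^\top\cdot):\theta\in\Theta,\ \phi\in\mathcal C_b(\mathbb R)\}$ and the statistic

$$R_n=\inf\{\mathcal W_2^2(Q,P_n):\ Qf=P_*f\ \text{ for all } f\in\mathcal B\}.\tag{1}$$

Si, Blanchet, Ghosh and Squillante [19] proposed (1) to explain why the Wasserstein distance is useful although $\mathcal W_2^2(P_n,P_*)$ typically has order $n^{-2/d}$ [11]. A user who cares only about the features in $\mathcal B$ should pay only for those features. For $K\le d$ linearly independent directions they proved $\mathbb ER_n=O(n^{-1/2})$ under a moment condition. They also found a limit law for $nR_n$ when $\|\phi''\|_\infty$ is controlled by $\|\phi'\|_2$ on the linear span of the profiles. By the Arzelà–Ascoli theorem, that condition makes the span finite dimensional. They left more general classes open.

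Independent directions become coordinates after a linear change of variables, and each coordinate can then be corrected separately. Most features of interest overlap, as the pairwise marginals do. Correcting one of them disturbs the others, and it is not clear that the ambient dimension stays out of the rate. To beat the curse of dimensionality one must also avoid constants that are exponential in $d$.

We settle both points for smooth laws with a Poincaré inequality, and for every $\Theta$. Let $k$ be the dimension of the smallest real algebraic cone containing $\Theta$. Let $\Delta$ be the coefficient defined in Section 2.1, which is at most $K$ for a union of $K$ subspaces. Our first contribution is the finite-sample bound

$$\mathbb ER_n\le \big(2\beta dm\log(en)\big)^{A}\Big(\frac{\Delta}{n}\Big)^{\min\{2/k,\ m/(m+k)\}}.$$

Here $A$ is universal, the Poincaré constant is normalized to be at most one, and $\beta$ controls the first and $m$-th derivatives of the log-density. No angle or condition number of the directions appears.

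Our second contribution is the lower bound $\mathbb ER_n\ge c\,n^{-2/(k\vee2)}$, with $c$ depending on $P_*$ and $\Theta$. It identifies the exponent for every set of directions when the law is sufficiently smooth. For instance, one analytic curve of directions gives $n^{-1+o(1)}$, while another gives $n^{-2/d+o(1)}$. We also show that an exponential tail bound can replace the Poincaré inequality at the price of a slower rate, and that the regularity of the density cannot simply be dropped.

Several lines of work obtain rates that do not involve the ambient dimension. Weed and Bach [22] assume a low-dimensional law. Blanchet et al. [5] and Lin et al. [15] develop the asymptotics of the projection statistic for finitely many constraints. Bounds for max-sliced and projection robust distances [3, 16] allow a separate transport for each projection, and guarantees in distributionally robust optimization [12] allow a separate measure for each loss. In (1), a single measure must satisfy all the constraints. Algebraic sets enter the uniqueness problem for projections in the sharp Cramér–Wold theorem of Cuesta-Albertos, Fraiman and Ransford [10]. We use their argument, and show that the dimension of the algebraic set determines a transport rate.

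Our proof borrows several further ideas. Correction from coarse to fine scales goes back to Ajtai, Komlós and Tusnády [1]. We define the scales by noisy observations, as in stochastic localization [9]. The compatibility of ridge functions with polynomials on a ball is due to Logan and Shepp [17]. Our coupling combines the transport idea behind Klartag's needle decomposition [13] (see also the short needles in [14]) with the forward and backward martingales of Lyons and Zheng [18].

Section 2 states the finite-sample bound, and Section 3 determines the exponent. Section 4 examines the assumptions. Complete proofs are in Appendix A.

**Notation.** We write $Qf=\int f\,dQ$, $|\cdot|$ for the Euclidean norm, and $B_r$ for the closed ball of radius $r$ about the origin. The vector $G$ is standard Gaussian, and $\varphi_s$ is the density of $sG$. The Poincaré constant $C_P(\mu)$ is the least $C$ such that $\mathrm{Var}_\mu(g)\le C\int|\nabla g|^2d\mu$ for all smooth $g$ with bounded gradient. The letter $A$ denotes a universal constant that may change between statements.

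## 2 Main Result

### 2.1 Algebraic Dimension

Let $\Gamma\subseteq\mathbb R^d$ be the common zero set of all real polynomials that vanish on $\{t\theta:t\in\mathbb R,\theta\in\Theta\}$. Its Hilbert function $h(L)$ is the dimension of the space of restrictions to $\Gamma$ of polynomials of degree at most $L$. For large $L$, $h$ is a polynomial whose degree is $k=\dim\Gamma\in\{1,\dots,d\}$. The set $\Gamma$ contains a smooth $k$-dimensional submanifold [8, Sections 2.8–2.9]. We set

$$\Delta=\sup_{L\ge0}\frac{h(L)}{(L+1)^k}\in[1,\infty).$$

### 2.2 Finite-Sample Bound

**Assumption 1.** *$P_*$ has mean zero and $C_P(P_*)\le1$.*

**Assumption 2** (order $m$)**.** *$P_*$ has density $p=e^{-U}$ with $U\in\mathcal C^m(\mathbb R^d)$, where $m\ge1$. For some $\beta\ge1$, all $x$ and all unit vectors $v$,*
$$|\partial_v^jU(x)|\le\big(\beta(1+|x|)\big)^j,\qquad j\in\{1,m\}.$$

Any law with a finite Poincaré constant satisfies Assumption 1 after translation and scaling. For log-concave laws, $C_P$ is at most a universal multiple of the largest eigenvalue of the covariance [4]. The standard Gaussian satisfies both assumptions with $\beta=1$ for every $m$.

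**Theorem 1.** *Under Assumptions 1 and 2, for every nonempty $\Theta$ and every $n\ge1$,*
$$\mathbb ER_n\le\Lambda^A\Big(\frac\Delta n\Big)^{\alpha},\qquad \Lambda=2\beta dm\log(en),\qquad\alpha=\min\Big\{\frac2k,\frac m{m+k}\Big\}.$$

*Sketch of proof.* We set aside a little mass so that the density becomes a polynomial on a ball. We observe each point at finer and finer resolutions, through channels whose likelihoods are also polynomials. At resolution $2^{-j}$, the posterior means of all $f\in\mathcal B$ span a space of finite dimension $N_j$, which grows like $\Delta2^{jk}$. A coupling corrects these $N_j$ expectations at cost about $4^{-j}N_j/n$. We stop at a level $J$ and redraw each point from its posterior, at cost about $4^{-J}$. The full proof is in Appendix A.1. $\square$

**Corollary 1.** *Let Assumption 1 hold.*

1. *Under Assumption 2 with $m=1$, and for $\varepsilon\in(0,1)$, we have $\mathbb ER_n\le\varepsilon$ whenever $n\ge\Delta\,(2\beta d\log(e\Delta)/\varepsilon)^{Ak}$.*
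2. *Under Assumption 2 with $m=6$, if $k\ge3$, then $\mathbb ER_n\le(2\beta d\log(en))^A(\Delta/n)^{2/k}$.*
3. *If $P_*$ is the convolution of some law with $\mathcal N(0,\sigma^2I)$, $\sigma>0$, then $\mathbb ER_n\le(2d\log(en)/\sigma)^A(\Delta/n)^{2/(k\vee2)}$.*

**Remark 1.** If $C_P(\mu)\le1$, every 1-Lipschitz function $u$ satisfies [6]
$$\mu(u>\mu u+r)\le3e^{-r},\qquad r\ge0.\tag{2}$$
The Poincaré inequality tensorizes [2], and $\sqrt{nR_n}$ is a 1-Lipschitz function of the sample. Let $r_n$ be the bound in Theorem 1. Rejecting when $\sqrt{R_n}>\sqrt{r_n}+n^{-1/2}\log(3/\delta)$ therefore has probability at most $\delta$ under $P_*$, for every $n$.

**Example 1.** For any $K$ directions, $k=1$ and $\Delta\le K$. For the Gaussian convolutions in Corollary 1, the rate is $K/n$ up to a polynomial in $d$, $1/\sigma$ and $\log n$. The directions may be nearly parallel, and $K$ may far exceed $d$.

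**Example 2.** Let $\Theta$ consist of the unit vectors with at most $k$ nonzero entries. Then (1) prescribes every $k$-variable marginal. The cone $\Gamma$ is a union of coordinate subspaces of dimension $k$, and $\Delta\le\binom dk$. In the setting of Corollary 1(1), $(2\beta d/\varepsilon)^{O(k)}$ observations suffice to correct all these marginals at once, at expected cost $\varepsilon$.

## 3 Statistical Convergence

We now fix $P_*$ and $\Theta$ and let $n$ grow.

**Theorem 2.** *Let Assumption 1 hold, together with Assumption 2 for $m=1$. For every nonempty $\Theta$ there is $c=c(P_*,\Theta)>0$ such that, for all large $n$,*
$$\mathbb ER_n\ge c\,n^{-2/(k\vee2)}.$$
*Suppose in addition that Assumption 2 holds for every $m$, with $\beta$ allowed to depend on $m$, or that $k\ge3$ and it holds for $m=6$. Then*
$$\lim_{n\to\infty}\frac{\log\mathbb ER_n}{\log n}=-\frac2{k\vee2}.$$

*Sketch of proof.* The characteristic function of a feasible measure agrees with that of $P_*$ on all of $\Gamma$. The frequencies in $\Gamma$ of size $n^{1/k}$ are numerous enough to build a test function with a peak at a typical observation. Mass must move a distance of order $n^{-1/k}$ to leave these peaks. The full proof is in Appendix A.3. $\square$

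**Example 3.** Let $d\ge3$, let $P_*$ be the standard Gaussian, and consider the directions of the curves
$$(1,t,t^2,\dots,t^{d-1})\qquad\text{and}\qquad(1,e^t,e^{t^2},\dots,e^{t^{d-1}}),\qquad t\in[0,1].$$
On the first curve, the forms of degree $j$ span a space of dimension $j(d-1)+1$. Hence $k=2$, $\Delta\le d$ and $\mathbb ER_n=n^{-1+o(1)}$. On the second, distinct monomials of a given degree are linearly independent, so $k=d$ and $\mathbb ER_n=n^{-2/d+o(1)}$. By analyticity, every infinite subset of the second curve has this slow rate too.

## 4 Extension to Laws without a Poincaré Inequality

A law with well-separated modes has a large Poincaré constant. For fixed $k$, the sample size needed remains polynomial.

**Theorem 3.** *Suppose that $P_*(|x|>\sqrt d+r)\le3e^{-r}$ for all $r\ge0$, and that Assumption 2 holds with $m=1$. Then, for every nonempty $\Theta$ and every $n$,*
$$\mathbb ER_n\le\big(2\beta d\log(en)\big)^A\big(\Delta/\sqrt n\big)^{1/(k+1)}.$$

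In contrast, some regularity of the law is necessary as soon as there is one more direction than [19] allows.

**Proposition 1.** *Let $d\ge2$ and $\Theta=\{e_1,\dots,e_d,d^{-1/2}(1,\dots,1)\}$, so that $k=1$. For every $n$ there is a law $P_*$ on $B_1$ with $C_P(P_*)\le2(d+1)$ for which every sample of size $n$ has $R_n\ge(4n)^{-2/d}/64$.*

The proofs are in Appendices A.4 and A.5.

## 5 Discussion

For sufficiently smooth laws with a Poincaré inequality, prescribing projections replaces the ambient dimension in the Wasserstein rate by the algebraic dimension of the directions, and the constants stay polynomial. We have not optimized $A$ or determined the logarithmic factors. Some correction is needed in general, since one Gaussian projection already costs $\log\log n/n$ [7]. Our assumptions exclude laws supported on a convex body. Treating those laws, and computing the projection efficiently, are natural next problems.

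# Appendix A  Proofs of Main Results

## A.1 Proof of Theorem 1

Write $a\preceq b$ if $a\le\Lambda^{A}b$ for a universal $A$. Since $\Lambda\ge2$, this notation absorbs universal constants. Set
$$\rho=\sqrt d+\log(6n),\qquad B=B_\rho,$$
so that $2\le\rho\preceq1$. Assumption 1 gives $\mathbb E|X_1|^2\le d$. By (2),
$$P_*(B^c)\le\frac1{2n},\qquad\int_{B^c}|x|^2dP_*\preceq\frac1n,\qquad\mathbb P(|G|>\rho)\le\frac1{2n}.\tag{A.1}$$
Fix $\eta\in[1/n,1]$ and an integer $J\ge0$ with $2^J\le n$. All constants below are uniform in these two parameters, which are chosen at the end.

### A.1.1 Polynomial Approximation

Let $\Pi_L$ be the orthogonal projection in $L^2(B,dx)$ onto the polynomials of degree at most $L$.

**Lemma A1.** *The space $\Pi_L(\operatorname{span}\mathcal B)$ has dimension at most $h(L)$.*

*Proof.* Let $E_\theta$ be conditional expectation given $\theta^\top x$ under the uniform law on $B$. Choose coordinates $(x_1,x')$ with $\theta=e_1$. Then $E_\theta$ sends $x_1^a(x')^b$ to a multiple of $x_1^a(\rho^2-x_1^2)^{|b|/2}$, and the multiple is zero when $|b|$ is odd. Thus $E_\theta$ preserves the polynomials of degree at most $L$. Being self-adjoint, it commutes with $\Pi_L$. It follows that
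$$\Pi_L\mathcal B\subseteq\operatorname{span}\{(\theta^\top x)^j:\theta\in\Theta,\ 0\le j\le L\}.$$
On forms of degree $j$, the inner product $\langle a,b\rangle=a(\partial)b/j!$ satisfies $\langle a,(\theta^\top x)^j\rangle=a(\theta)$. The orthogonal complement of the powers $(\theta^\top x)^j$ is therefore the space of forms vanishing on $\Gamma$. The ideal of $\Gamma$ is homogeneous, so summing over $j$ gives $h(L)$. $\square$

**Lemma A2.** *Let $0<s\le r$, $\lambda=s/r$ and $\delta\in(0,1]$. There is a polynomial $\kappa$ of degree at most $2\lceil\lambda^{-1}\log(16\lambda^{-d-1}/\delta)\rceil$ such that*
$$\kappa\ge0\text{ on }B_r,\qquad\int_{B_r}\kappa\le1,\qquad\int_{B_r}|\kappa-\varphi_s|\le\delta.$$

*Proof.* Bernstein's theorem [20, Theorem 8.2] states that a function analytic and bounded by $M$ in the ellipse of parameter $e^\lambda$ around an interval has a degree-$L$ approximation on that interval with error at most $2Me^{-\lambda L}/(e^\lambda-1)$. For $e^{-y}$ on $[0,1/(2\lambda^2)]$ we may take $M=\exp((\cosh\lambda-1)/(4\lambda^2))\le2$. The error is then at most $4e^{-\lambda L}/\lambda$.

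Add this amount to make the approximation nonnegative, substitute $y=|x|^2/(2s^2)$, and multiply by $(2\pi s^2)^{-d/2}$. Since $\operatorname{vol}(B_r)(2\pi s^2)^{-d/2}\le\lambda^{-d}$, the error in $L^1(B_r)$ is at most $8\lambda^{-d-1}e^{-\lambda L}$. For the stated degree this is at most $\delta/2$. Finally divide by $1+\delta/2$. $\square$

**Lemma A3.** *There is a polynomial $q$ with $\deg q\preceq\eta^{-1/m}$ and $(1-\eta/2)p\le q\le p$ on $B$.*

*Proof.* Put $U_0=U-U(0)$, so that $|U_0(x)|\le\beta(1+|x|)^2$. Let $s=\eta^{1/m}\Lambda^{-A_0}$, where $A_0$ is a large universal constant. In particular $ms\le1$. We bound an $m$-th finite difference by Assumption 2 and use $\mathbb E|G|^{2m}\le(d+2m)^m$. For $x\in B$ this gives
$$\Big|U_0(x)-\sum_{i=1}^m(-1)^{i+1}\binom mi(U_0*\varphi_{is})(x)\Big|\le\mathbb E\big(\beta s|G|(1+\rho+|G|)\big)^m\le\frac\eta{16}.$$

Apply Lemma A2 with width $is$, radius $3\rho$ and $\delta=2^{-m}\eta/(288\beta\rho^2)$, obtaining $\kappa_i$. Replace $(U_0*\varphi_{is})(x)$ by the polynomial $\int_{B_{2\rho}}U_0(y)\kappa_i(x-y)\,dy$. On $B$, the error is at most
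$$9\beta\rho^2\delta+\beta\,\mathbb E\big[(1+\rho+|G|)^2;\ |G|>\Lambda^{A_0-1}\big]\le2^{-m}\eta/16.$$
The last inequality holds for large $A_0$ by the Gaussian tail bound, because $2^{-m}\eta\ge e^{-\Lambda}$. Summing over $i$ gives a polynomial $u$ with $\deg u\preceq\eta^{-1/m}$ and $|u-U_0|\le\eta/8$ on $B$.

On $B$ we have $|u|\le T:=5\beta\rho^2$. For $r\ge e^2T$, the Taylor polynomial $\tau$ of $e^{-y}$ of degree $r-1$ has relative error at most $e^{2T}T^r/r!\le e^{2T-r}$ on $[-T,T]$. Some $r\preceq1$ makes this at most $\eta/8$. Take $q=e^{-U(0)-\eta/4}\,\tau\circ u$. $\square$

### A.1.2 A Coupling Lemma

Let $v(\mu)$ be the supremum of $\mathrm{Var}_\mu(u)$ over 1-Lipschitz $u$. By mollification and tensorization, $v(\mu_1\otimes\dots\otimes\mu_n)\le\max_iC_P(\mu_i)$.

**Lemma A4.** *Let $S$ take values in a standard Borel space, and let $Y$ be a bounded Euclidean random vector with conditional law $\mu_S$. Let $(\tilde\mu_s)$ be a measurable family of laws with $v(\tilde\mu_s)\le\gamma$. Let $\mathcal F$ be an $N$-dimensional space of bounded Borel functions of $(s,y)$. There is a Markov kernel producing $Y'$ from $(S,Y)$ such that $(S,Y')$ has the law of $(S,Y)$ and*
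$$\mathbb E[F(S,Y')\mid S,Y]=\int F(S,y)\,\mu_S(dy)\quad\text{for all }F\in\mathcal F,$$
$$\mathbb E|Y-Y'|^2\le12\gamma N+6\,\mathbb E\,\mathcal W_2^2(\mu_S,\tilde\mu_S).$$

*Proof.* We work with $s$ fixed. The construction uses only optimal plans and disintegrations, which can be chosen measurably in $s$ [21, Corollary 5.22]. Suppose first that $\mu=\tilde\mu$.

*One function.* Let $g$ be bounded with $\mu g=0$. Let $\pi$ be an optimal plan between $g_+\mu$ and $g_-\mu$ for the cost $|x-y|$. By Kantorovich–Rubinstein duality, some 1-Lipschitz $u$ satisfies $u(x)-u(y)=|x-y|$ for $\pi$-almost every pair. We have
$$\mu=\mu|_{\{g=0\}}+\int\Big(\frac{\delta_x}{g(x)}+\frac{\delta_y}{|g(y)|}\Big)\pi(dx,dy).$$
Normalizing the pieces gives $\mu=\mathbb EM$, where $M$ is a random probability measure with at most two atoms and $Mg=0$. The function $u$ preserves the distance between the atoms. If $b(M)$ is the barycenter, it follows that
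$$\mathbb E\int|y-b(M)|^2M(dy)=\mathbb E\,\mathrm{Var}_M(u)\le\mathrm{Var}_\mu(u)\le\gamma.\tag{A.2}$$
Consider the joint law in which $y$ is drawn from $M$. Define a kernel $K_g$ as follows: given $y$, draw $M$ from its conditional law, then draw a new point from $M$. This kernel preserves $\mu$, and $K_gg=0$ almost everywhere.

*Several functions.* Center a basis $F_1,\dots,F_N$ under $\mu$. Define successively $K_a=K_{g_a}$ with $g_a=K_{a-1}\cdots K_1F_a$. Then $K_N\cdots K_1F_a=0$ for every $a$. Starting from $Y$, run $K_N$ first and $K_1$ last. This gives a Markov chain
$$Y=Y_N,\ M_N,\ Y_{N-1},\ \dots,\ M_1,\ Y_0=Y'$$
with $Y'\sim\mu$ and $\mathbb E[F_a(Y')\mid Y]=0$. Given $M_a$, both $Y_a$ and $Y_{a-1}$ have law $M_a$. Write
$$Y'-Y=\sum_a\big(Y_{a-1}-b(M_a)\big)-\sum_a\big(Y_a-b(M_a)\big).$$
The terms of the first sum are martingale differences when the chain is read forward. Those of the second are martingale differences when it is read backward. By (A.2), each sum has second moment at most $\gamma N$. Hence $\mathbb E|Y-Y'|^2\le4\gamma N$.

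*General case.* Let $T$ be the kernel of an optimal plan from $\tilde\mu$ to $\mu$ for the squared distance. Transport $Y$ to $\tilde\mu$ by the reverse kernel, apply the previous step to the functions $TF$, and return by $T$. Since $\tilde\mu(TF)=\mu F$, the conditional expectations are correct. The cost is at most three times the sum of the costs of the three moves. $\square$

### A.1.3 Construction of a Feasible Measure

**Step 1: a polynomial model.** Let $w=\int_Bq$, and let $P'$ have density $q\mathbf 1_B/w$. By Lemma A3 and (A.1), there is a probability measure $P''$ with
$$P_*=wP'+(1-w)P'',\qquad1-w\le\eta,\qquad(1-w)\int|x|^2dP''\preceq\eta.\tag{A.3}$$
In particular, $\mathcal W_2^2(P_*,P')\preceq\eta$.

For $0\le j\le J$, put $s_j=2^{-j}/(2\beta\rho)$. Take $\kappa_j$ from Lemma A2 with width $s_j$, radius $3\rho$ and $\delta=\eta$. On input $x\in B$, *channel $j$* returns $z\in B_{2\rho}$ with density $\kappa_j(x-z)$, and returns an erasure symbol with the remaining probability. The likelihood of every outcome, including erasure, is a polynomial in $x$ of degree $\preceq2^j$.

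In the *polynomial model*, $Y\sim P'$ and $Z_0,\dots,Z_J$ are conditionally independent outputs of these channels on input $Y$. Let $S_j=(Z_0,\dots,Z_j)$, let $\mu_{j,s}$ be the law of $Y$ given $S_j=s$, and put $f_j(s)=\mu_{j,s}f$. We take $S_{-1}$ to be trivial, so that $\mu_{-1}=P'$ and $f_{-1}=P'f$.

By Bayes' formula, every $\mu_{j,s}$ has a polynomial density on $B$ of degree at most some $L_j$, where
$$L_j+1\le\Lambda^{A_1}\max\{\eta^{-1/m},2^j\}$$
and $A_1$ is universal. (For outcomes of zero likelihood we set $\mu_{j,s}=P'$.) Hence $f_j$ depends on $f$ only through $\Pi_{L_j}f$. By Lemma A1, the dimension $N_j$ of $\{f_j:f\in\operatorname{span}\mathcal B\}$ satisfies
$$\frac{N_j}n\le t\max\{\eta^{-k/m},2^{jk}\},\qquad t:=\frac{\Delta\Lambda^{A_1k}}n.\tag{A.4}$$

**Step 2: comparison of the posteriors.** In the *Gaussian model*, $Y$ has law $P_*(\cdot\mid B)$ and $Z_j=Y+s_jG_j$, with independent standard Gaussians $G_j$. Its posteriors are
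$$\tilde\mu_{j,s}(dx)\propto e^{-U(x)}\,\mathbf 1_B(x)\prod_{i\le j}\varphi_{s_i}(x-z_i)\,dx.$$
Set $\tilde\mu_{j,s}=\delta_0$ if $s$ contains an erasure, and set $\tilde\mu_{-1}=P_*$. We claim that for $-1\le j\le J$,
$$C_P(\tilde\mu_{j,s})\le4^{-(j+1)},\qquad\mathbb E\,\mathcal W_2^2(\mu_{j,S_j},\tilde\mu_{j,S_j})\preceq\eta,\tag{A.5}$$
where $S_j$ follows the polynomial model. The case $j=-1$ follows from Assumption 1 and (A.3).

Let $j\ge0$. Without the factor $e^{-U}$, the posterior is a Gaussian with covariance at most $s_j^2I$, restricted to a convex set. By the Brascamp–Lieb inequality, this law $\nu$ has $C_P(\nu)\le s_j^2$. Given a smooth $g$, choose $c$ so that $\psi=(g-c)e^{-U/2}$ has $\nu$-mean zero. Since $|\nabla U|\le2\beta\rho$ on $B$,
$$\|\psi\|_{L^2(\nu)}\le s_j\|e^{-U/2}\nabla g\|_{L^2(\nu)}+s_j\beta\rho\,\|\psi\|_{L^2(\nu)}.$$
As $s_j\beta\rho\le1/2$, we obtain $C_P(\tilde\mu_{j,s})\le4s_j^2\le4^{-(j+1)}$.

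The two priors differ by at most $\eta$ in total variation. By Lemma A2 and (A.1), corresponding channels differ by at most $2\eta$ at every input. The two joint laws of $(Y,S_j)$ therefore differ by at most $(2J+3)\eta$. The expected total variation between the posteriors is at most twice this. Both posteriors are supported on $B$, where $\mathcal W_2^2$ is at most $4\rho^2$ times the total variation. Since $J\preceq1$, this proves (A.5).

**Step 3: moving the sample.** Use an optimal coupling of $P_*$ and $P'$ to move the data independently to points $Y_i^{(-1)}\sim P'$. We then perform rounds $j=0,\dots,J$, each with fresh randomness. Before round $j$, the pairs $(S_{j-1,i},Y_i^{(j-1)})$, $i\le n$, are i.i.d. and distributed as $(S_{j-1},Y)$ in the polynomial model.

For $f\in\operatorname{span}\mathcal B$, let $g_f(s,x)$ be the mean of $f_j(s,Z)$ when $Z$ is the output of channel $j$ on input $x$. These bounded functions span a space of dimension at most $N_j$. The tower property gives
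$$\int g_f(s,x)\,\mu_{j-1,s}(dx)=f_{j-1}(s)$$
for almost every $s$. Apply Lemma A4 in $\mathbb R^{nd}$, with side information $(S_{j-1,i})_i$, comparison law $\bigotimes_i\tilde\mu_{j-1,S_{j-1,i}}$ and functions $n^{-1}\sum_ig_f(s_i,y_i)$. Call the resulting points $Y_i^{(j)}$. Pass each of them independently through channel $j$, and append the output to $S_{j-1,i}$ to form $S_{j,i}$.

Lemma A4 preserves the joint law, so the new pairs are again i.i.d. from the polynomial model. Moreover,
$$\mathbb E\Big[\frac1n\sum_if_j(S_{j,i})\ \Big|\ \text{all variables before round }j\Big]=\frac1n\sum_if_{j-1}(S_{j-1,i}),\tag{A.6}$$
and by (A.5),
$$\mathbb E\,\frac1n\sum_i|Y_i^{(j)}-Y_i^{(j-1)}|^2\preceq4^{-j}\frac{N_j}n+\eta.\tag{A.7}$$

After round $J$, draw $Y_i^*$ from $\mu_{J,S_{J,i}}$. The expected squared displacement per point is twice the expected total variance of this posterior. The square root of the total variance is 1-Lipschitz for $\mathcal W_2$, and the total variance of $\tilde\mu_{J,s}$ is at most $d4^{-J}$. By (A.5), this last move costs $\preceq4^{-J}+\eta$.

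**Step 4: feasibility and cost.** Define
$$Q'=\mathbb E\Big[\frac1n\sum_i\delta_{Y_i^*}\ \Big|\ X_1,\dots,X_n\Big],\qquad Q=wQ'+(1-w)P''.$$
Iterating (A.6) gives $Q'f=P'f$ almost surely, for each $f\in\operatorname{span}\mathcal B$. Both sides depend on $f$ only through a finite-dimensional polynomial projection, so one null set serves for all $f$. By (A.3), $Q$ is feasible in (1).

The construction couples $P_n$ with $Q'$ through $J+3\preceq1$ moves. By (A.3), the part $(1-w)P''$ adds an expected cost $\preceq\eta$. Combining the Cauchy–Schwarz inequality with (A.4) and (A.7) gives
$$\mathbb ER_n\preceq\eta+t\eta^{-k/m}+4^{-J}+t\,2^{J(k-2)_+}.\tag{A.8}$$

Note that $t\ge1/n$. If $t\le1$, choose $\eta=t^{m/(m+k)}$, and let $J$ be the largest integer with $2^J\le t^{-1/(k\vee2)}$. Both choices are admissible, and (A.8) gives $\mathbb ER_n\preceq t^\alpha$. If $t>1$, the same bound follows from $\mathbb ER_n\le\mathbb E\mathcal W_2^2(P_n,P_*)\le2\mathbb E|X_1|^2\preceq1$. Finally, $k\alpha\le2$, so $t^\alpha\le\Lambda^{2A_1}(\Delta/n)^\alpha$. $\square$

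## A.2 Proof of Corollary 1

For $m=1$ we have $\alpha=1/(k+1)$. Write $n=\Delta u^{k+1}$ with $u\ge1$. Then $\log(en)\le2d\log(e\Delta)\log(eu)$, so Theorem 1 gives $\mathbb ER_n\le(2\beta d\log(e\Delta))^Au^{-1/2}$. This proves part 1. Part 2 holds because $6/(6+k)\ge2/k$ for $k\ge3$.

For part 3, write $X_1=Z+\sigma G$ with independent summands. Assumption 1 forces $\sigma\le1$. We have $\partial_v^jU(x)=\sigma^{-2}\mathbf 1_{\{j=2\}}-c_j$, where $c_j$ is the $j$-th cumulant of $v^\top(Z-x)/\sigma^2$ given $X_1=x$. The moment–cumulant formula bounds $|c_j|$ by $j^j$ times the $j$-th absolute moment.

Conditioning reweights the law of $Z$ by a decreasing function of $|Z-x|$, which can only reduce the moments of $|Z-x|$. By Jensen's inequality and (2), $(\mathbb E|Z|^j)^{1/j}\le A(\sqrt d+j)$. Thus Assumption 2 holds for every $m$, with $\beta=Am(\sqrt d+m)/\sigma^2$. For $k\ge3$, use part 2. For $k\le2$, take $m=\lceil\log(en)\rceil$, so that $(\Delta/n)^\alpha\le n^{2/m}\Delta/n\le e^2\Delta/n$. $\square$

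## A.3 Proof of Theorem 2

The limit follows from the lower bound and Theorem 1. In this proof, constants $C$ may depend on $P_*$ and $\Theta$.

For $\theta\in\Theta$, a feasible measure gives $\theta^\top x$ mean zero. Hence $R_n\ge(n^{-1}\sum_i\theta^\top X_i)^2$, which settles the case $k\le2$. Assume now that $k\ge3$.

**Step 1: the constraints extend to $\Gamma$.** We argue as in [10]. Let $Q$ be feasible. Since $\Theta$ contains a basis of its span, the projection of $Q$ onto that span has moments of all orders. For each $j$, the map $\xi\mapsto\int(\xi^\top x)^jd(Q-P_*)$ is a form on $\operatorname{span}\Theta$ that vanishes on $\Theta$. It therefore vanishes on $\Gamma\subseteq\operatorname{span}\Theta$. By (2), the projections of $P_*$ have exponential tails and are determined by their moments. Hence the characteristic functions $\hat Q$ and $\hat P_*$ agree on $\Gamma$.

**Step 2: frequencies.** The cone $\Gamma$ contains a smooth $k$-dimensional patch inside $B_1$. So there is a probability measure $\lambda$ on $\Gamma\cap B_1$ that gives mass at most $Cr^k$ to every ball of radius $r$. Let $\lambda_\omega$ be its dilation by $\omega=n^{1/k}$. Suppose that $F(x)=\int a(\xi)e^{-\mathrm i\xi^\top x}d\lambda_\omega(\xi)$ with $|a|\le1$. For every $y$,
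$$\int|F(x)|^2\varphi_1(x-y)\,dx\le\iint e^{-|\xi-\xi'|^2/2}\,d\lambda_\omega(\xi)\,d\lambda_\omega(\xi')\le C\omega^{-k}.$$

The function $U$ varies from $U(x)$ by at most one within distance $1/(\beta(2+|x|))$ of $x$. Together with (2), this gives $p(x)\le C(2+|x|)^de^{-|x|}$. Thus $p\le C\,e^{-|\cdot|/2}*\varphi_1$, and
$$\int|F|^2dP_*\le C/n.\tag{A.9}$$

**Step 3: a test function.** Define
$$g(x)=n\,\mathrm{Re}\int e^{\mathrm i\xi^\top x}\,\overline{(\hat P_n-\hat P_*)(\xi)}\,d\lambda_\omega(\xi),\qquad \ell_i=\sup_{y\ne X_i}\frac{|g(y)-g(X_i)|}{|y-X_i|}.$$
By Step 1, $Qg=P_*g$ for every feasible $Q$. Applying the Cauchy–Schwarz inequality to a coupling of $P_n$ and $Q$ gives
$$(P_n-P_*)g\le\Big(\frac1n\sum_i\ell_i^2\Big)^{1/2}R_n^{1/2}.$$
The left side has expectation $1-\int|\hat P_*|^2d\lambda_\omega$, which tends to one by the Riemann–Lebesgue lemma. For large $n$, therefore,
$$\tfrac14\le\mathbb E\ell_1^2\cdot\mathbb ER_n.\tag{A.10}$$

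**Step 4: the slope of $g$.** Put $H(u)=g(X_1+u/\omega)$ and condition on $X_1$. At a fixed $u$, each derivative of $H$ of order at most two has the form $\mathrm{Re}\sum_i(F(X_i)-P_*F)$, with $F$ as in Step 2. The term $i=1$ is bounded by two. The other terms are independent, centered and bounded by two, and their variances sum to at most $C$ by (A.9). Rosenthal's inequality bounds the $2d$-th moment of this derivative by $C$, uniformly in $u$ and $n$.

For $a\in\mathbb Z^d$, let $T_a$ be the supremum of $|H|+|\nabla H|$ on $a+[0,1]^d$. Morrey's inequality gives $\mathbb ET_a^{2d}\le C$. Using the gradient for $|u|\le1$ and the values of $H$ for $|u|>1$, we get
$$\frac{\ell_1}\omega=\sup_{u\neq0}\frac{|H(u)-H(0)|}{|u|}\le C\sup_a\frac{T_a}{1+|a|}.$$
The $2d$-th moment of the last supremum is at most $C\sum_a(1+|a|)^{-2d}<\infty$. Hence $\mathbb E\ell_1^2\le C\omega^2$, and (A.10) gives $\mathbb ER_n\ge c\,n^{-2/k}$. $\square$

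## A.4 Proof of Theorem 3

Appendix A.1 uses Assumption 1 only for the bound $\mathbb E|X_1|^2\preceq1$, for (A.1), and in round $0$. The tail assumption supplies the first two.

In round $0$, use $(P')^{\otimes n}$ itself as the comparison law. Let $u$ be 1-Lipschitz on $B^n$, with median $a$, and let $D$ be the Hamming distance to $\{u\le a\}$. The Efron–Stein inequality gives $\mathrm{Var}(D)\le n/2$. Since $\mathbb P(D=0)\ge1/2$, it follows that $\mathbb ED\le\sqrt n$. Also $(u-a)_+^2\le4\rho^2D$. Treating $-u$ in the same way yields $v((P')^{\otimes n})\le8\rho^2\sqrt n$.

By Lemma A4, round $0$ now costs $\preceq N_0/\sqrt n$. Thus (A.8) holds with $t$ replaced by $\sqrt n\,t$. The same choice of parameters, with $m=1$, proves the theorem. $\square$

## A.5 Proof of Proposition 1

Put $M=4n$, $r=M^{-1/d}/2$ and $\epsilon=1/(2d+2)$. By volume, $B_1$ contains $M$ points at mutual distances at least $2r$. Perturb them to points $x_1,\dots,x_M\in B_1$ at mutual distances at least $r$, whose $Md$ coordinates are linearly independent over $\mathbb Q$.

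Let $I$ be a uniform index and let $T$ be independent and uniform on $[0,1]$. Let $P_*$ be the mixture of the laws of $x_I$ and $Tx_I$, with weights $1-\epsilon$ and $\epsilon$. Integrating along the segments gives
$$\mathrm{Var}_{P_*}(g)\le\int(g-g(0))^2dP_*\le\mathbb E|\nabla g(Tx_I)|^2\le\epsilon^{-1}\int|\nabla g|^2dP_*.$$

Let $Q$ be feasible. For each $\theta\in\Theta$, it gives mass $1-\epsilon$ to $\{y:\theta^\top y\in\{\theta^\top x_a\}_a\}$. The intersection of these $d+1$ sets therefore has mass at least $1/2$. By rational independence, this intersection is $\{x_1,\dots,x_M\}$. The constraint in direction $e_1$ gives $Q(\{x_a\})\le1/M$.

Each observation is at distance less than $r/2$ from at most one $x_a$. So $Q$ has mass at least $1/2-n/M=1/4$ at distance at least $r/2$ from the sample. Therefore $R_n\ge r^2/16=(4n)^{-2/d}/64$. $\square$
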